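\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[a4paper,centering]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathbb F}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\mathrm d}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\piv}{piv}
\DeclareMathOperator{\inn}{inn}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\spn}{span}

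\title[Random signs and Sanov's functional]{Random signs, Sanov's functional and the classical simulation of Clifford--Pauli quantum neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider quantum neural networks made of Clifford gates and $d$ Pauli rotations on $m$ qubits, with a product input state and a Pauli observable. We prove that, whatever the magnitudes of the angles, choosing their signs independently and uniformly at random makes the output classically computable with root mean square error $\eps$ in time $(m+d)^{O(\log(1/\eps))}$. No noise and no condition on depth or geometry are needed. The result covers every initialization with independent symmetric angles, of any width. We then consider trained mixtures of such networks. If the mean empirical law of the trained parameters has relative entropy at most $h\geq1$ with respect to some sign-symmetric law, the mixture can be evaluated from its parameters with mean error $\eps$ in classical time $(m+d)^{O(h/\eps)}$ per expert. For a fixed and efficiently samplable reference law, a classical learner with the same time bound matches, in expectation and up to $\eps$, the risk of every mean-field mixture within that entropy. An example shows that mean-field gradient flow can reach $\mathsf{BQP}$-hard predictions with $h=O(d)$.
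\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A Quantum Neural Network (QNN) is a parametric quantum circuit followed by the measurement of an observable. Such a model can offer a computational advantage only if it can be trained and cannot be cheaply reproduced on a classical computer. These two requirements appear to pull in opposite directions. Cerezo et al.\ \cite{cerezo} collected many cases in which the structure that prevents a barren plateau, that is, an exponential concentration of the output, also yields a classical algorithm, and they asked how general this is.

In this paper we study the question for circuits of Clifford gates and Pauli rotations. We write $f(\theta,x)$ for the output on the input $x$ when the rotation angles are $\theta\in\T^d$. We also consider the Mixture of Experts (MoE)
\begin{equation}\label{eq:moe}
F_N(\Theta,x)\coloneqq\frac1N\sum_{i=1}^Nf(\theta^i,x),\qquad\Theta=(\theta^1,\dots,\theta^N),
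\end{equation}
whose parameters are initialized at random and then fitted to labelled examples.

Reference \cite{girardi} shows that wide QNNs, under conditions on their depth, train in a lazy regime described by the Neural Tangent Kernel (NTK). For Clifford--Pauli circuits with uniform angles, \cite{ntk} computes the expected NTK classically, and so excludes a quantum advantage for the mean trained output in that regime. The mean-field limit of \eqref{eq:moe}, which is not lazy, is established in \cite{meanfield}. Our starting point is \cite{source}, which studies the fluctuations and the large deviations of the empirical law of the experts, with relative entropy as the rate functional. It leaves undecided whether this second regime escapes classical simulation. We show that the same functional gives a necessary condition for it to do so.

The first obstacle arises before any training. The method of \cite{ntk}, like that of \cite{heyraud} for more general laws, computes second moments over the angles. It does not compute $f(\theta,x)$ at the angles that were actually drawn. General guarantees for this task use one of three mechanisms. The first is noise at a constant rate \cite{aharonov,fontana,shao,noise}. The second is local scrambling: if the law of every layer is invariant under random single-qubit Clifford gates, then \cite{noiseless} obtains error $\eps$ at a cost $m^{O(\log(1/\eps))}$ per shallow layer. The third is closeness to a Clifford circuit \cite{begusic,lerch,meyer}, which gives efficient average-case algorithms for angles of size $O(d^{-1/2})$. None of them applies to a general noiseless circuit with angles of intermediate size. Yet narrow initializations are a standard remedy for barren plateaus \cite{gaussian}, and the range beyond perturbation theory has been proposed as a place to look for an advantage \cite{meyer}. The average-case simulability of general parametric circuits is stated as an open question in \cite{chen}.

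\subsection{Our results}
We prove that one random bit per rotation can replace all three mechanisms. The following is an informal version of Theorem \ref{thm:signs}.

\begin{thm}\label{thm:informal1}
Take any circuit of Clifford gates and $d$ Pauli rotations on $m$ qubits, with arbitrary angles, a product input state and a Pauli observable. Multiply the angles by independent uniform signs. A randomized classical algorithm, given the resulting circuit, computes its output with root mean square error $\eps$ in time $(m+d)^{O(\log(1/\eps))}$.
\end{thm}

The time is polynomial for constant $\eps$ and quasi-polynomial for inverse polynomial $\eps$. Without the random signs, the problem is $\mathsf{BQP}$-hard. The magnitudes may be tiny, of order one, spread over many scales or correlated with each other. Thus, in this class of circuits, no sign-symmetric initialization that avoids a barren plateau can produce outputs that need more than quasi-polynomial classical time on average. This answers the question of \cite{cerezo} for the whole class, at initialization and up to a quasi-polynomial cost.

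Training can break the symmetry. We measure this by the smallest relative entropy $\I(\mu)$ of a law $\mu$ with respect to a sign-symmetric law. By Sanov's theorem, it is the exponential cost per expert for an untrained mixture to look like $\mu$, under the most favourable symmetric initialization. Our second result is stated precisely in Theorems \ref{thm:entropy} and \ref{thm:learning}.

\begin{thm}\label{thm:informal2}
Consider experts as in Theorem \ref{thm:informal1}, and let $h\geq1$. A mixture whose mean empirical law $\mu$ satisfies $\I(\mu)\leq h$ can be evaluated from its parameters, with mean error $\eps$, in classical time $(m+d)^{O(h/\eps)}$ per expert. Moreover, for an efficiently samplable sign-symmetric initialization $\mu_0$, a classical learner with the same time bound achieves an expected risk within $\eps$ of the best mean-field mixture with $H(\mu\,|\,\mu_0)\leq h$.
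\end{thm}

The statement involves neither the training algorithm nor the training time. For a fixed Clifford${}+T$ circuit, $\I$ is $\log2$ times the number of $T$ gates, which is the usual exponent in simulation costs \cite{bravyigosset}. So $\I$ extends the $T$-count to ensembles of circuits. Some restriction on the entropy is needed: Proposition \ref{prop:hard} gives a mean-field gradient flow whose predictions become $\mathsf{BQP}$-hard.

The proof of Theorem \ref{thm:informal1} begins with the expansion into orthogonal Pauli paths \cite{aharonov,fontana,nemkov}. Like \cite{bss,liuclark}, it treats separately the rotations that preserve a group of stabilizers. The new ingredient is to choose that group at random, by marking some gates, and to let each path correct the choice. We show that a path typically needs only $O(\log(1/\eps))$ corrections, however many times it branches. The gates left out then act as Pauli noise, which can be sampled. The marking is inspired by the sampling lemma for spanning forests and matroids \cite{kkt,karger}.

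Section \ref{sec:prelim} fixes the notation and recalls the path expansion. Section \ref{sec:main} states the results, Section \ref{sec:proofs} proves them, and Section \ref{sec:concl} lists some open questions.

\section{Preliminaries and notation}\label{sec:prelim}

We write $\T=\mathbb R/2\pi\mathbb Z$ and $[D]=\{1,\dots,D\}$. Logarithms are natural, and the constants in $O(\cdot)$ are absolute.

\subsection{Sanov's functional}
The relative entropy of two probability measures on $\T^d$ is $H(\mu\,|\,\nu)=\int\log\frac{\de\mu}{\de\nu}\,\de\mu$ if $\mu\ll\nu$, and $+\infty$ otherwise. Sanov's theorem says that the empirical law of $N$ independent samples from $\nu$ satisfies a large deviation principle with speed $N$ and rate $H(\cdot\,|\,\nu)$. We only use the associated variational inequality \cite[Section 6.2]{dz}: for bounded measurable $g$,
\begin{equation}\label{eq:dv}
\int g\,\de\mu\leq H(\mu\,|\,\nu)+\log\int e^g\,\de\nu .
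\end{equation}

\begin{defn}
For $\sigma\in\{\pm1\}^d$ put $\sigma\theta=(\sigma_1\theta_1,\dots,\sigma_d\theta_d)$. A law on $\T^d$ is \emph{sign-symmetric} if it is invariant under all the $2^d$ maps $\theta\mapsto\sigma\theta$. The \emph{sign information} of a law $\mu$ is
\begin{equation}
\I(\mu)\coloneqq\inf\{H(\mu\,|\,\nu):\nu\text{ is sign-symmetric}\}.
\end{equation}
\end{defn}

Products of centred Gaussian or centred uniform laws, of any widths, are sign-symmetric. Any $\mu$ is bounded by $2^d$ times its symmetrization, so $\I(\mu)\leq d\log2$.

\subsection{Training data}
Let $\mathcal X$ be the input space. A training set consists of pairs $(x_j,y_j)\in\mathcal X\times[-1,1]$, $j\in[n]$. When they are independent copies of a random pair $(x,y)$, the risk of a predictor $g$ is $\mathcal R(g)\coloneqq\E(g(x)-y)^2$. If $g$ is randomized, the expectation includes its internal randomness.

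\subsection{Quantum neural networks}
A \emph{Pauli string} is $\pm1$ times a tensor product of $m$ matrices from $\{I,X,Y,Z\}$. A \emph{Clifford gate} is a unitary that maps Pauli strings to Pauli strings by conjugation. Throughout the paper $m,d\geq1$ and
\begin{equation}\label{eq:model}
\begin{aligned}
f(\theta,x)&\coloneqq\bra{\psi_x}U^\dagger(\theta,x)\,\mathcal O\,U(\theta,x)\ket{\psi_x},\\
U(\theta,x)&\coloneqq V_d(x)e^{-i\theta_d\mathcal G_d/2}V_{d-1}(x)\cdots V_1(x)e^{-i\theta_1\mathcal G_1/2}V_0(x).
\end{aligned}
\end{equation}
Here $\mathcal O,\mathcal G_1,\dots,\mathcal G_d$ are Pauli strings, the $V_j(x)$ are arbitrary $m$-qubit Clifford gates, and $\ket{\psi_x}$ is an arbitrary pure product state. Each parameter enters one gate, and $|f|\leq1$. The case $\ket{\psi_x}=\ket{0^m}$ gives the circuits of \cite{ntk}. General product states also allow angle encoding of the input.

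\subsection{Gradient flow and the mean-field limit}
For a law $\mu$ on $\T^d$, let $f_\mu(x)\coloneqq\int f(\theta,x)\,\mu(\de\theta)$. Then $F_N(\Theta,\cdot)=f_{\mu_\Theta}$, where $\mu_\Theta=\frac1N\sum_i\delta_{\theta^i}$. Gradient flow on the quadratic loss has as its mean-field limit the unique solution of
\begin{equation}\label{eq:mkv}
\frac{\de\theta_t}{\de t}=\sum_{j=1}^n\big(y_j-f_{\mu_t}(x_j)\big)\nabla_\theta f(\theta_t,x_j),\qquad\mu_t=\mathrm{Law}(\theta_t);
\end{equation}
see \cite{meanfield,source}.

\subsection{The computational setup}\label{sub:setup}
We assume that the stabilizer tableaux \cite{ag} of the $V_j(x)$ and the Bloch angles of $\ket{\psi_x}$ can be obtained from $x$ in time $(m+d)^{O(1)}$. Real arithmetic, comparisons, sines, cosines and biased coin tosses have unit cost.

Fix $x$. We put the circuit in a normal form in three steps.
\begin{enumerate}
\item Prepare each qubit of $\ket{\psi_x}$ from $\ket0$ by a $Y$ rotation followed by a $Z$ rotation. There are now $D\coloneqq d+2m$ rotations, of which the last $d$ are the trainable ones.
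\item Whenever an angle $\vartheta$ has $\sin^2\vartheta>1/2$, write $e^{-i\vartheta G/2}=e^{-i\pi G/4}e^{-i(\vartheta-\pi/2)G/2}$. The first factor is a Clifford gate.
\item Move all Clifford gates to the end, conjugating the generators, and absorb them into the observable.
\end{enumerate}
In time $D^{O(1)}$ we obtain Pauli strings $G_1,\dots,G_D,O$ and angles $\vartheta_l$ such that $f(\theta,x)$ is the expectation of $O$ in the state $e^{-i\vartheta_DG_D/2}\cdots e^{-i\vartheta_1G_1/2}\ket{0^m}$. Put
\begin{equation}
c_l\coloneqq\cos\vartheta_l,\qquad u_l\coloneqq\sin\vartheta_l,\qquad s_l\coloneqq u_l^2\leq\tfrac12 .
\end{equation}
The strings $G_l,O$ and the numbers $s_l$ are unchanged under $\theta\mapsto\sigma\theta$. For $l>2m$, the pair $(c_l,u_l)$ depends only on $\theta_{l-2m}$, and $c_lu_l$ is an odd function of it.

For a Pauli string $P$, the operator $e^{i\vartheta_lG_l/2}Pe^{-i\vartheta_lG_l/2}$ equals $P$ if $P$ commutes with $G_l$, and $c_lP+u_l\,iG_lP$ otherwise.

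\begin{defn}
A \emph{path} is a sequence $\gamma=(P_D,\dots,P_0)$ with $P_D=O$, built as follows. If $P_l$ commutes with $G_l$, the gate $l$ is \emph{inactive} and $P_{l-1}=P_l$. Otherwise it is \emph{active}, and the path either \emph{stays}, $P_{l-1}=P_l$, or \emph{jumps}, $P_{l-1}=iG_lP_l$. We denote by $A=A(\gamma)$ the set of active gates and by $J=J(\gamma)\subseteq A$ the set of jumps, and we put
\begin{equation}
a(\gamma)\coloneqq\prod_{l\in J}u_l\prod_{l\in A\setminus J}c_l,\qquad p(\gamma)\coloneqq a(\gamma)^2,\qquad e(\gamma)\coloneqq\bra{0^m}P_0\ket{0^m}.
\end{equation}
The path is \emph{successful} if $e(\gamma)\neq0$, in which case $e(\gamma)=\pm1$.
\end{defn}

Thus $f(\theta,x)=\sum_\gamma a(\gamma)e(\gamma)$. Moreover, $p$ is the law of the random path that jumps with probability $s_l$ at each active gate $l$. Let $v(P)\in\F_2^m$ be the indicator of the qubits on which $P$ acts as $X$ or $Y$, and set $v_l\coloneqq v(G_l)$. A path is successful exactly when $v(P_0)=0$, and then
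\begin{equation}\label{eq:syndrome}
v(P_l)=\sum_{j\in J,\ j\leq l}v_j\qquad\text{for all }l.
\end{equation}

\begin{lem}\label{lem:orth}
Let $\theta=\sigma\phi$, with $\phi\in\T^d$ fixed and $\sigma$ uniform on $\{\pm1\}^d$. If $\gamma\neq\gamma'$ are successful, the largest $l$ at which they make different choices satisfies $l>2m$. Consequently, for every set $\Gamma$ of successful paths that does not depend on $\sigma$,
\begin{equation}\label{eq:orth}
\E_\sigma\Big(\sum_{\gamma\in\Gamma}a(\gamma)e(\gamma)\Big)^2=\sum_{\gamma\in\Gamma}p(\gamma).
\end{equation}
\end{lem}

\begin{proof}
Each of $I,X,Y,Z$ has exactly one continuation, through a $Z$ rotation and then a $Y$ rotation, that ends in $\pm I$ or $\pm Z$. Up to signs these are $I\to I\to I$, $X\to X\to Z$, $Y\to X\to Z$ and $Z\to Z\to Z$. Steps (2) and (3) only rename the terms of the expansion. Hence a successful path is determined by its choices at the trainable gates, and $l>2m$. At the gate $l$ one path stays and the other jumps. So $a(\gamma)a(\gamma')$ is $c_lu_l$ times a factor independent of $\sigma_{l-2m}$, and it has mean zero.
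\end{proof}

\section{Classical simulation theorems for quantum neural networks}\label{sec:main}

The usual way to exploit \eqref{eq:orth} is to propagate a short list of Pauli strings and discard the rest. This alone cannot work for general magnitudes. Start with qubit $0$ in $\ket+$ and qubits $1,\dots,r$ in $\ket0$. Apply all the gates $e^{-i\alpha_jY_j/2}$, then all the gates $e^{-i\beta_jZ_0Z_j/2}$, and measure $X_0$. The output is
\[
f=\operatorname{Re}\prod_{j=1}^r(\cos\beta_j+i\sin\beta_j\cos\alpha_j).
\]
If all angles have squared sine $s=r^{-1/2}$ and random signs, then
\[
\E f\to0,\qquad\E f^2=\tfrac12(1-s^2)^r+\tfrac12(1-s)^{2r}\to\tfrac1{2e}\qquad\text{as }r\to\infty .
\]
There is no barren plateau. However, distinct successful paths end in distinct strings, and for $r\geq4$ each has weight at most $(1-s)^r\leq e^{-\sqrt r}$. A useful list therefore has length at least of order $e^{\sqrt r}$. The factors $\cos\alpha_j$ are better handled by sampling random bit flips. Our algorithm decides, in an arbitrary circuit, which gates to treat in that way.

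\subsection{Our main results}

\begin{thm}\label{thm:signs}
There is a randomized classical algorithm that, given a network \eqref{eq:model}, an input $x$, angles $\theta\in\T^d$ and $\eps\in(0,1/2]$, returns a number $\hat f_\eps(\theta,x)\in[-1,1]$ in time $(m+d)^{O(\log(1/\eps))}$, with the following property. For every $x$ and every $\phi\in\T^d$,
\begin{equation}\label{eq:main}
2^{-d}\sum_{\sigma\in\{\pm1\}^d}\E\big|\hat f_\eps(\sigma\phi,x)-f(\sigma\phi,x)\big|^2\leq\eps^2,
\end{equation}
where $\E$ is over the randomness of the algorithm.
\end{thm}

\begin{cor}\label{cor:init}
Let $\theta$ have any sign-symmetric law. For every $x$, the output $f(\theta,x)$ and each derivative $\partial_{\theta_l}f(\theta,x)$ can be computed from $\theta$ with root mean square error $\eps$ in time $(m+d)^{O(\log(1/\eps))}$. In particular, if one of these quantities has variance at least $(m+d)^{-c}$ for some $c\geq1$, it can be computed with mean square error at most $(m+d)^{-c}$ times its variance in time $\exp(O(c\log^2(m+d)))$.
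\end{cor}

\begin{rem}
For an observable $\sum_bo_bP_b$, one runs the algorithm on each string, and the error bound is multiplied by $\sum_b|o_b|$. The quasi-polynomial bound therefore persists for polynomially many terms with polynomially bounded coefficients.
\end{rem}

The next two theorems concern trained networks.

\begin{thm}\label{thm:entropy}
Let $h\geq1$, $\eps\in(0,1/2]$ and $\eta=e^{-4h/\eps}$. For every law $\mu$ with $\I(\mu)\leq h$ and every $x$,
\begin{equation}\label{eq:entropy}
\int\E\big|\hat f_\eta(\theta,x)-f(\theta,x)\big|\,\mu(\de\theta)\leq\eps .
\end{equation}
Consequently, if $\Theta\in(\T^d)^N$ has any joint law with $\I(\E\mu_\Theta)\leq h$, then $F_N(\Theta,x)$ can be computed from $\Theta$ with mean error $\eps$ in time $N(m+d)^{O(h/\eps)}$.
\end{thm}

\begin{thm}\label{thm:learning}
Let $\mu_0$ be a sign-symmetric law that can be sampled in time $(m+d)^{O(1)}$, and let $h\geq1$, $\eps\in(0,1/2]$. There is a classical algorithm that, from $O(h/\eps^3)$ independent examples with any law on $\mathcal X\times[-1,1]$, constructs a randomized classical predictor $\hat F$ such that
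\begin{equation}
\E\,\mathcal R(\hat F)\leq\inf\{\mathcal R(f_\mu):H(\mu\,|\,\mu_0)\leq h\}+\eps .
\end{equation}
The construction and each evaluation of $\hat F$ take time $(m+d)^{O(h/\eps)}$.
\end{thm}

\begin{rem}
Let $\mu_0$ be uniform. For the flow \eqref{eq:mkv}, Liouville's formula for the density along the characteristics gives
\[
\I(\mu_t)\leq H(\mu_t\,|\,\mu_0)\leq\int_0^t\sum_{j=1}^n|y_j-f_{\mu_{t'}}(x_j)|\,\|\Delta_\theta f(\cdot,x_j)\|_\infty\,\de t'.
\]
If Brownian noise at inverse temperature $\beta$ is added, the free energy $\mathcal L(\mu_t)+\beta^{-1}H(\mu_t\,|\,\mu_0)$ is nonincreasing \cite{mmn}, where $\mathcal L(\mu)=\frac12\sum_j(f_\mu(x_j)-y_j)^2$. Both theorems then apply with $h=\max\{1,\beta\mathcal L(\mu_0)\}$, uniformly in the training time.
\end{rem}

It is known that trainable models which resist dequantization can be constructed \cite{gilfuster}. The following elementary example shows that the flow \eqref{eq:mkv} itself can reach hard circuits.

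\begin{prop}\label{prop:hard}
For all $m,d$ there are a network \eqref{eq:model} and a training set of size $2d$ with the following property. Let $\mu_t$ solve \eqref{eq:mkv} from the uniform law. Every $m$-qubit Clifford${}+T$ circuit $C$ with $d$ gates $T$ is described by an input $x_C$, and
\begin{equation}
\big|f_{\mu_t}(x_C)-\bra{0^m}C^\dagger Z_1C\ket{0^m}\big|\leq2d\,e^{-(\sqrt2-1)t}.
\end{equation}
In particular, estimating $f_{\mu_t}(x)$ to within $1/10$ at $t=3\log(20d)$ is $\mathsf{BQP}$-hard, while $\I(\mu_t)\leq d\log2$.
\end{prop}

\section{Proofs}\label{sec:proofs}

Until the end of the proof of Theorem \ref{thm:signs}, we fix $x$ and $\phi$, let $\theta=\sigma\phi$ with $\sigma$ uniform, and use the normal form of Section \ref{sub:setup}. We first split the successful paths into few classes and a small remainder. We then show how to sum over one class.

For $\Sigma\subseteq[D]$, define its set of \emph{pivots} by
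\[
\piv(\Sigma)\coloneqq\big\{l\in\Sigma:v_l\notin\spn\{v_j:j\in\Sigma,\ j<l\}\big\}.
\]
Call $B\subseteq[D]$ \emph{independent} if the family $(v_l)_{l\in B}$ is linearly independent over $\F_2$. Every set of pivots is independent. For an independent set $B$, put
\begin{gather*}
W_l\coloneqq\spn\{v_j:j\in B,\ j\leq l\},\\
\inn(B)\coloneqq\{l\notin B:v_l\in W_{l-1}\},\qquad\out(B)\coloneqq\{l\notin B:v_l\notin W_{l-1}\}.
\end{gather*}
We call these gates \emph{inner} and \emph{outer}. Let $\Gamma_B$ be the set of successful paths that never jump at an outer gate.

\begin{lem}\label{lem:piv}
Let $B$ be independent.
\begin{itemize}
\item[a.] One has $\piv(\Sigma)=B$ if and only if $B\subseteq\Sigma$ and $\Sigma\cap\out(B)=\emptyset$.
\item[b.] A path in $\Gamma_B$ satisfies $v(P_l)\in W_l$ for all $l$. It jumps at $l\in B$ if and only if $v(P_l)\notin W_{l-1}$.
\end{itemize}
\end{lem}

\begin{proof}
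Either condition in (a) implies $\spn\{v_j:j\in\Sigma,\ j\leq l\}=W_l$ for all $l$. Given this identity, $\piv(\Sigma)=\Sigma\setminus\inn(B)$, and (a) follows. Part (b) follows from \eqref{eq:syndrome}, because $v_j\in W_j$ for every jump $j$, while $v_l\notin W_{l-1}$ for $l\in B$.
\end{proof}

Let $M\subseteq[D]$ be a random set of \emph{marked} gates, containing each $l$ independently with probability $2s_l$. It is independent of $\sigma$. By Lemma \ref{lem:piv}(a),
\begin{equation}\label{eq:w}
w(B)\coloneqq\PP(\piv(M)=B)=\prod_{l\in B}2s_l\prod_{l\in\out(B)}(1-2s_l),\qquad\sum_{B\text{ independent}}w(B)=1 .
\end{equation}
The next estimate is the core of the argument. It is uniform in the circuit and in the magnitudes.

\begin{prop}\label{prop:key}
Let $\gamma$ have law $p$ and be independent of $M$, and let $B=\piv(M\cup J(\gamma))$. Then
\begin{equation}\label{eq:key}
\E\Big[\mathbf 1_{\{\gamma\text{ successful}\}}\,(3/2)^{|A(\gamma)\cap B|/2}\Big]\leq1 .
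\end{equation}
\end{prop}

\begin{proof}
Let
\[
\mathcal E\coloneqq\big\{l\in A\setminus J:v_l\notin\spn\{v_j:j\in M\cup J,\ j<l\}\big\}=(A\setminus J)\setminus\inn(B).
\]
Then $\mathcal E\cap M=(A\setminus J)\cap B$. Define
\[
\xi_1\coloneqq2^{|J\cap B|}\prod_{l\in\mathcal E}(1-s_l)^{-1},\qquad\xi_2\coloneqq(3/2)^{|\mathcal E\cap M|}\prod_{l\in\mathcal E}(1-s_l).
\]
We have $\xi_1\xi_2\geq(3/2)^{|A\cap B|}$. By the Cauchy--Schwarz inequality, it suffices to prove $\E\xi_2\leq1$ and $\E[\mathbf 1_{\{\gamma\text{ successful}\}}\xi_1]\leq1$.

For $\xi_2$, fix $\gamma$ and reveal the marks in increasing order. Whether $l\in\mathcal E$ is known before the mark of $l$ is revealed. If $l\in\mathcal E$, its factor in $\xi_2$ has conditional mean
\[
(1-s_l)\big(1-2s_l+\tfrac32\cdot2s_l\big)=1-s_l^2\leq1 .
\]
Hence $\E\xi_2\leq1$.

For $\xi_1$, note that it is a function of $\gamma$ and $B$. Fix an independent set $B$ and a successful path $\gamma$. By Lemma \ref{lem:piv}(a), the event $\piv(M\cup J)=B$ is impossible unless $\gamma\in\Gamma_B$, and in that case it has probability
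\[
\prod_{l\in B\setminus J}2s_l\prod_{l\in\out(B)}(1-2s_l).
\]
In the product $p(\gamma)\xi_1$, the factors $1-s_l$ at pivots and outer gates cancel, and each $l\in J\cap B$ contributes $2s_l$. Therefore
\begin{equation}\label{eq:xi1}
\E\big[\mathbf 1_{\{\gamma\text{ successful}\}}\xi_1\big]=\sum_Bw(B)\sum_{\gamma\in\Gamma_B}\ \prod_{l\in J\cap\inn(B)}s_l\prod_{l\in(A\setminus J)\cap\inn(B)}(1-s_l).
\end{equation}
Consider the random walk from $P_D=O$ that jumps with probability $s_l$ at active inner gates and never jumps at outer gates. At a pivot it makes the choice prescribed by Lemma \ref{lem:piv}(b), and it is killed if that choice is unavailable. The product in \eqref{eq:xi1} is the probability that this walk follows $\gamma$. So the sum over $\Gamma_B$ is at most one, and \eqref{eq:w} concludes the proof.
\end{proof}

Fix $M$ and an integer $k\geq1$. For $K\subseteq L\subseteq[D]$, put $B=\piv(M\cup L)$. We call $(K,L)$ \emph{admissible} if $|L|\leq k$, $L\subseteq B$ and $L\setminus K\subseteq M$. In that case we set
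\[
\Gamma_{K,L}\coloneqq\{\gamma\in\Gamma_B:A\cap B=L,\ J\cap B=K\},\qquad f_{K,L}\coloneqq\sum_{\gamma\in\Gamma_{K,L}}a(\gamma)e(\gamma).
\]

\begin{lem}\label{lem:partition}
There are at most $(2D+1)^k$ admissible pairs. The sets $\Gamma_{K,L}$ are disjoint, and their union is the set of successful paths with $|A\cap\piv(M\cup J)|\leq k$.
\end{lem}

\begin{proof}
A pair is encoded by a word of length $k$ over $2D+1$ symbols. Let $(K,L)$ be admissible and $\gamma\in\Gamma_{K,L}$. Then $B\subseteq M\cup L\subseteq M\cup J$, and neither $M$ nor $J$ meets $\out(B)$. By Lemma \ref{lem:piv}(a), $B=\piv(M\cup J)$. So $\gamma$ determines $(K,L)$, and it belongs to the stated union.

Conversely, let $\gamma$ belong to that union, and put $B=\piv(M\cup J)$, $L=A\cap B$, $K=J\cap B$. Then $\gamma\in\Gamma_B$ and $L\setminus K\subseteq B\setminus J\subseteq M$. The set $M\cup L$ contains $B$ and avoids $\out(B)$, so its set of pivots is $B$. Thus $(K,L)$ is admissible and $\gamma\in\Gamma_{K,L}$.
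\end{proof}

A class may still contain exponentially many relevant paths. Its sum can nevertheless be approximated in polynomial time.

\begin{lem}\label{lem:class}
Fix $M$, an admissible pair $(K,L)$, a number $\tau\in(0,1)$ and an integer $R\geq1$. In time $R\tau^{-1}D^{O(1)}$ one can compute a random number $\hat f_{K,L}$ such that
\begin{equation}
\E_\sigma\E\big|\hat f_{K,L}-f_{K,L}\big|^2\leq D\tau+1/R .
\end{equation}
\end{lem}

\begin{proof}
Let $B=\piv(M\cup L)$. If $v(O)\notin W_D$, the class is empty and we return $0$. Assume from now on that $v(O)\in W_D$.

\emph{Step 1: sampling the outer gates.} Given $\theta$, let $\omega_l\in\{\pm1\}$, $l\in\out(B)$, be independent with means $c_l$. For $\gamma\in\Gamma_B$ define
\[
a_\omega(\gamma)\coloneqq\prod_{l\in J}u_l\prod_{l\in(A\setminus J)\setminus\out(B)}c_l\prod_{l\in A\cap\out(B)}\omega_l .
\]
Then $\E_\omega a_\omega(\gamma)=a(\gamma)$. The weight $p^\circ(\gamma)\coloneqq a_\omega(\gamma)^2$ depends neither on $\omega$ nor on $\sigma$, and $p^\circ(\gamma)\geq p(\gamma)$.

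Put $G_{D+1}\coloneqq O$. For $j\leq D+1$, let $\chi_j$ be the product of the $\omega_l$ over the outer gates $l<j$ such that $G_l$ anticommutes with $G_j$. Since $P_l$ is proportional to $O\prod_{j\in J,\,j>l}G_j$ and $\omega_l^2=1$,
\begin{equation}\label{eq:chi}
\prod_{l\in A\cap\out(B)}\omega_l=\chi_{D+1}\prod_{j\in J}\chi_j .
\end{equation}
Thus, for fixed $\omega$, we may delete the outer gates, replace each $u_j$ by $\chi_ju_j$, and multiply the result by $\chi_{D+1}$.

\emph{Step 2: labels.} For $z\in\F_2^m$ write $Z^z=\bigotimes_iZ^{z_i}$, and let
\[
S_l\coloneqq\{Z^z:z\cdot v=0\text{ for all }v\in W_l\}.
\]
Then $S_l\subseteq S_{l-1}$, and $S_l$ commutes with every string $P$ such that $v(P)\in W_l$. In particular it commutes with $G_l$, unless $l$ is outer. The \emph{label} at time $l$ of such a string $P$ is its class modulo $\pm S_l$. Let $\mathcal Y_l$ be the set of these labels. Since $W_0=\{0\}$, the set $\mathcal Y_0$ has one element.

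By Lemma \ref{lem:piv}(b), the paths of $\Gamma_{K,L}$ are exactly those that obey the following rules.
\begin{itemize}
\item At an outer gate, $P_{l-1}=P_l$.
\item At an inner gate there is no restriction.
\item At $l\in B$, the gate is inactive if $l\notin L$, is a stay if $l\in L\setminus K$, and is a jump if $l\in K$. In addition, $v(P_{l-1})\in W_{l-1}$.
\end{itemize}
The permitted moves, their factors in $p^\circ$ and the resulting labels depend only on the current label. For $\lambda\in\mathcal Y_l$ and $\lambda'\in\mathcal Y_{l-1}$, let $\mathsf T_l(\lambda,\lambda')$ be the sum of these factors over the permitted moves from $\lambda$ to $\lambda'$.

We claim that all row sums and all column sums of $\mathsf T_l$ are at most one. At an outer gate, $\mathsf T_l$ is the identity. At an inner gate, it fixes the inactive labels. On the active labels it is $1-s_l$ times the identity plus $s_l$ times the permutation given by multiplication by $G_l$. At a pivot, each label has at most one permitted move, with factor at most one. Suppose that the moves from $P$ and $P'$ lead to the same label. Then $PP'$ is proportional to some $Z^z\in S_{l-1}$. Since $l$ is active for both strings or for neither, $Z^z$ commutes with $G_l$, that is, $z\cdot v_l=0$. Hence $Z^z\in S_l$, and $P,P'$ have the same label. This proves the claim.

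Let $q_l\coloneqq\mathsf T_l\cdots\mathsf T_1\mathbf 1$, so that $q_l(\lambda)$ is the total weight of the permitted completions from $\lambda$. The bound on column sums and $|\mathcal Y_0|=1$ give
\begin{equation}\label{eq:q}
\sum_{\lambda\in\mathcal Y_l}q_l(\lambda)\leq1 .
\end{equation}
In particular, $\sum_{\gamma\in\Gamma_{K,L}}p^\circ(\gamma)\leq1$.

\emph{Step 3: truncation.} Let $\pi_D$ be the unit mass at the label of $O$. For $l=D,\dots,1$ put
\[
\mathcal K_l\coloneqq\{\lambda:\pi_l(\lambda)\geq\tau\},\qquad\pi_{l-1}\coloneqq(\pi_l\mathbf 1_{\mathcal K_l})\,\mathsf T_l .
\]
The bound on row sums gives $|\mathcal K_l|\leq1/\tau$. These lists depend neither on $\sigma$ nor on $\omega$. Call $\gamma\in\Gamma_{K,L}$ \emph{kept} if its label lies in $\mathcal K_l$ for every $l\in[D]$. Group the other paths by the largest $l$ at which this fails. By \eqref{eq:q},
\begin{equation}\label{eq:discard}
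\sum_{\gamma\in\Gamma_{K,L}\text{ not kept}}p^\circ(\gamma)=\sum_{l=1}^D\sum_{\lambda\notin\mathcal K_l}\pi_l(\lambda)q_l(\lambda)\leq D\tau .
\end{equation}

\emph{Step 4: the estimator.} Let $g_\omega\coloneqq\sum_{\gamma\text{ kept}}a_\omega(\gamma)e(\gamma)$, and let $\hat f_{K,L}$ be the average of $g_\omega$ over $R$ samples of $\omega$ that are independent given $\theta$. By \eqref{eq:orth}, $p\leq p^\circ$ and \eqref{eq:discard},
\[
\E_\sigma\big|\E_\omega g_\omega-f_{K,L}\big|^2\leq D\tau .
\]
For two distinct kept paths, the largest gate $l$ at which they make different choices is trainable, by Lemma \ref{lem:orth}. It is not outer, since one of the paths jumps there. So $a_\omega(\gamma)a_\omega(\gamma')$ is $c_lu_l$ times a random factor independent of $\sigma_{l-2m}$, and it has mean zero. Therefore
\[
\E_\sigma\E_\omega g_\omega^2=\sum_{\gamma\text{ kept}}p^\circ(\gamma)\leq1 .
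\]
Adding the squared bias and the variance gives the error bound.

\emph{Step 5: the cost.} Gaussian elimination provides a canonical representative $P^\lambda$ of each label in time $D^{O(1)}$. At time $0$ we take the identity. A string with label $\lambda$ is uniquely of the form $\varsigma P^\lambda Z^z$, with $\varsigma=\pm1$ and $Z^z\in S_l$. For each $\lambda\in\mathcal K_l$ we store one number: the sum of $\varsigma$ times the amplitude, modified as in \eqref{eq:chi}, over the permitted initial segments that reach $\lambda$ through the lists.

At a gate that is not outer, $iG_l\,\varsigma P^\lambda Z^z=\varsigma\,(iG_lP^\lambda)Z^z$, and in all cases $Z^z\in S_{l-1}$. So each move multiplies $\varsigma$ by a sign that depends only on $\lambda$ and on the move. Each stored number thus contributes to at most two numbers at time $l-1$. At time $0$ we have $\varsigma=e(\gamma)$, so the single remaining number, multiplied by $\chi_{D+1}$, is $g_\omega$. Computing the lists, or one value $g_\omega$, takes time $\tau^{-1}D^{O(1)}$.
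\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:signs}]
Set
\[
k=\lceil10\log(2/\eps)\rceil,\qquad Q=(2D+1)^k,\qquad\tau=\frac{\eps^2}{8DQ^2},\qquad R=\Big\lceil\frac{8Q^2}{\eps^2}\Big\rceil .
\]
The algorithm computes the normal form, samples $M$ and lists the admissible pairs. It returns $\sum_{K,L}\hat f_{K,L}$, clipped to $[-1,1]$. Its running time is at most $QR\tau^{-1}D^{O(1)}=(m+d)^{O(\log(1/\eps))}$.

Let $\|\cdot\|_2$ be the $L^2$ norm over $\sigma$ and the randomness of the algorithm. By Lemma \ref{lem:partition}, by \eqref{eq:orth} for each fixed $M$, and by Proposition \ref{prop:key},
\[
\Big\|f-\sum_{K,L}f_{K,L}\Big\|_2^2=\PP\big(\gamma\text{ successful},\ |A\cap\piv(M\cup J)|>k\big)\leq(2/3)^{k/2}\leq\frac{\eps^2}4 ,
\]
where we used $\log(3/2)>2/5$. By Lemma \ref{lem:class} and the triangle inequality for each fixed $M$,
\[
\Big\|\sum_{K,L}(\hat f_{K,L}-f_{K,L})\Big\|_2\leq Q\sqrt{D\tau+1/R}\leq\frac\eps2 .
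\]
Since $|f|\leq1$, clipping does not increase the error. This proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:init}]
Integrate \eqref{eq:main} over $\phi$ with respect to the law of $\theta$. For the derivatives, use the identity $\partial_{\theta_l}f=\frac12(f^+-f^-)$, where $f^\pm$ is obtained by shifting $\theta_l$ by $\pm\pi/2$. Each $f^\pm$ is a network of the form \eqref{eq:model} in the unshifted angles, with $V_l$ replaced by the Clifford gate $V_le^{\mp i\pi\mathcal G_l/4}$. The last statement follows by taking $\eps=(m+d)^{-c}$.
\end{proof}

We now turn to trained networks.

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Let $g(\theta)=\E|\hat f_\eta(\theta,x)-f(\theta,x)|\in[0,2]$ and $b=2h/\eps$, so that $e^{2b}=1/\eta$. For every sign-symmetric $\nu$, Theorem \ref{thm:signs} gives $\int g\,\de\nu\leq\eta$. By convexity $e^{bg}\leq1+\frac12e^{2b}g$, and hence $\int e^{bg}\,\de\nu\leq3/2$. Applying \eqref{eq:dv} to $bg$ and taking the infimum over $\nu$, we obtain
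\[
\int g\,\de\mu\leq\frac{\I(\mu)+\log(3/2)}b\leq\eps .
\]
For the mixture, return $\frac1N\sum_i\hat f_\eta(\theta^i,x)$. Its mean error is at most $\int g\,\de(\E\mu_\Theta)$.
\end{proof}

The next proof combines Theorem \ref{thm:signs} with the familiar principle that exponentially many samples, in the relative entropy, suffice for a change of measure \cite{cd}.

\begin{proof}[Proof of Theorem \ref{thm:learning}]
Put
\[
\delta=\frac\eps{26},\qquad\Lambda=e^{2h/\delta},\qquad N=\Big\lceil\frac{4\Lambda}{\delta^2}\Big\rceil,\qquad\eta=\frac\delta N,\qquad n=\Big\lceil\frac{128\log N}{\delta^2}\Big\rceil .
\]
Sample $\theta^1,\dots,\theta^N$ independently from $\mu_0$. Define $\Phi(x)=(\hat f_\eta(\theta^i,x))_{i\leq N}\in[-1,1]^N$, with fresh randomness at each evaluation. Find a probability vector $\hat w$ that minimizes $\frac1n\sum_j(w\cdot\Phi(x_j)-y_j)^2$ to within $\delta$. For this, $O(1/\delta)$ Frank--Wolfe steps suffice \cite{jaggi}. Return $\hat F=\hat w\cdot\Phi$. Since $\log N=O(h/\eps)$, the sample size and the running time are as stated.

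Fix $\mu$ with $H(\mu\,|\,\mu_0)\leq h$, and let $\varphi$ be its density. As $-z\log z\leq1/e$, we have $\int\log_+\varphi\,\de\mu\leq2h$. So $\mu(\varphi>\Lambda)\leq\delta$. The conditional law $\mu'=\mu(\,\cdot\mid\varphi\leq\Lambda)$ has density $\varphi'\leq2\Lambda$, and $|f_\mu-f_{\mu'}|\leq2\delta$.

For the analysis only, accept each $\theta^i$ with probability $\varphi'(\theta^i)/(2\Lambda)$. Given the set of accepted indices, the accepted samples are independent with law $\mu'$. Their number is binomial with mean at least $2/\delta^2$. By Chebyshev's inequality, it is smaller than $1/\delta^2$ with probability at most $2\delta^2\leq\delta$. Let $w^*$ be uniform on the accepted indices, and arbitrary if there are none. For every $x$,
\[
\E\Big|\sum_iw_i^*f(\theta^i,x)-f_{\mu'}(x)\Big|\leq\delta+2\delta .
\]
Moreover, $\E\max_i|\Phi_i(x)-f(\theta^i,x)|\leq N\eta=\delta$ by Corollary \ref{cor:init}. Hence $\E|w^*\cdot\Phi(x)-f_\mu(x)|\leq6\delta$. The quadratic loss is $4$-Lipschitz on $[-1,1]$, so
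\[
\E\min_w\mathcal R(w\cdot\Phi)\leq\mathcal R(f_\mu)+24\delta .
\]

Given the $\theta^i$, the pairs $(\Phi(x_j),y_j)$ are independent and identically distributed. The convex hull of $N$ functions bounded by one has Rademacher complexity at most $\sqrt{2\log N/n}$. By symmetrization and contraction \cite[Chapter 26]{ssbd}, the expected supremum over $w$ of the risk minus the empirical risk is at most $8\sqrt{2\log N/n}\leq\delta$. Adding the optimization error gives $\E\mathcal R(\hat F)\leq\mathcal R(f_\mu)+26\delta$. The algorithm does not depend on $\mu$, so we may take the infimum.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
Take $\mathcal O=\mathcal G_1=\dots=\mathcal G_d=Z_1$ and $\ket{\psi_x}=\ket{0^m}$, and let an input be a list $(V_0,\dots,V_d)$ of Clifford gates. Using swaps, we may assume that all the $T$ gates of $C$ act on the first qubit. This defines $x_C$ such that $U(\theta,x_C)=C$, up to a phase, at $\theta=(\pi/4,\dots,\pi/4)$.

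For each $l\in[d]$ we use two training inputs, both with label $1$. In both, $V_{l-1}$ is the Hadamard gate on the first qubit. The gate $V_l$ satisfies $V_l^\dagger Z_1V_l=X_1$ in the first input and $V_l^\dagger Z_1V_l=Y_1$ in the second. All the other $V_j$ are the identity. The two outputs are $\cos\theta_l$ and $\sin\theta_l$, so \eqref{eq:mkv} decouples into $d$ identical equations.

Put $\zeta=\theta_l-\pi/4$. If the law of $\zeta$ is even, its equation reads $\dot\zeta=-(\sqrt2-\E\cos\zeta)\sin\zeta$. Define
\[
\tan(\zeta_t/2)=e^{-\kappa_t}\tan(\zeta_0/2),\qquad\dot\kappa_t=\sqrt2-\tanh(\kappa_t/2),\qquad\kappa_0=0 .
\]
Since $\tan(\zeta_0/2)$ has the standard Cauchy law, the law of $\zeta_t$ is even and $\E\cos\zeta_t=\tanh(\kappa_t/2)$. So this is the unique solution, and $\kappa_t\geq(\sqrt2-1)t$.

Under $\mu_t$ the angles are independent. Each averaged rotation is the gate $T$ followed by a $Z_1$ error of probability $\frac12(1-\E\cos\zeta_t)\leq e^{-\kappa_t}$. The probability of at least one error is at most $de^{-\kappa_t}$, which gives the bound. At $t=3\log(20d)$ the bound is below $1/10$. An estimate to within $1/10$ therefore distinguishes $\bra{0^m}C^\dagger Z_1C\ket{0^m}\geq1/3$ from $\bra{0^m}C^\dagger Z_1C\ket{0^m}\leq-1/3$.
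\end{proof}

\section{Conclusions}\label{sec:concl}

For Clifford--Pauli circuits with product inputs and Pauli observables, independent uniform signs make the output classically computable on average. The time is polynomial at constant accuracy and quasi-polynomial at inverse polynomial accuracy, for every architecture and every choice of magnitudes. For a trained mixture of such circuits, the exponent in our simulation bound grows only linearly with the information that training has stored in the signs. At constant accuracy, a superpolynomial advantage in evaluating the mixture therefore requires this information to be unbounded. Our results concern expectation values, and we make no claim about sampling the full output distribution.

Several questions remain.
\begin{itemize}
\item Can the time in Theorem \ref{thm:signs} be made polynomial in $m$, $d$ and $1/\eps$? In our proof, the superpolynomial cost comes only from the number of classes in Lemma \ref{lem:partition}.
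\item Flipping the sign of a Pauli rotation amounts to conjugating it by a Pauli string. Does Theorem \ref{thm:signs} extend to arbitrary local gates conjugated by independent uniform Pauli strings?
\item The training set of Proposition \ref{prop:hard} is designed to fix every sign. How much sign information does \eqref{eq:mkv} produce on natural learning problems?
\end{itemize}

\end{document}
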